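# Sample Adaptive MCMC with Feedback: Arbitrarily Small Variance per Density Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample Adaptive MCMC (SA-MCMC) evaluates the target density once per iteration, and at stationarity its points are independent draws from the target. We ask how efficient a chain with these two properties can be. We construct a non-reversible Markov chain that runs $L$ copies of SA-MCMC and uses a shared momentum to select the next proposal. It keeps both properties for every positive target density and every proposal family, including random-walk proposals.

We bound its stationary mean squared error with a universal constant. For every function with finite asymptotic variance under the original sampler, the effective sample size per iteration tends to infinity as $L$ and the run length $T$ grow. In fixed dimension, with $L=T$ and a strongly log-concave target whose log-density has bounded derivatives of order two and higher, moments are estimated with error $(\log T)^{O(1)}/T$. For positive Hölder densities of smoothness $s\le d/2$ on the $d$-dimensional torus, the error is minimax optimal among all algorithms, up to logarithms. We also show that $1/T$ is a barrier for bounded functions when one of at most $T^2$ independent copies changes per iteration.

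## 1 Introduction

Markov chain Monte Carlo (MCMC) estimates an expectation $\pi(f)$ from evaluations of an unnormalized density $p\propto\pi$. In Bayesian inference each evaluation requires a pass over the data. Samplers are therefore compared by their effective sample size (ESS) per evaluation, where the ESS is $\mathrm{Var}_\pi(f)$ divided by the mean squared error. Independent sampling, with one effective sample per draw and error $T^{-1/2}$, is the usual ideal.

Zhu (2019) introduced SA-MCMC, which fits a proposal to $N$ current points, evaluates one new point, and discards one of the $N+1$. Its invariant distribution is exactly $\pi^{\otimes N}$. Even when the target belongs to the proposal family, the ESS per iteration reported in Appendix 4 of that paper is at most $0.35$. We show that exact product invariance and a budget of one evaluation per iteration impose no ceiling on this quantity.

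Our starting point is to pause SA-MCMC while it holds $N+1$ evaluated points. From there, the next substitution and the next proposal can both be simulated without evaluating $p$. A sampler can thus inspect many possible moves and pay for only one. Preferring some moves over others would normally introduce bias. We remove the bias exactly by running $L$ copies and encoding the preference in a momentum driven by their average. This average fluctuates on the scale $L^{-1/2}$, and the resulting Metropolis correction rejects with probability only $O(1/L)$. The copies are independent at each fixed time, while their errors cancel across time.

**Related work.** Several approaches improve on the Monte Carlo rate.

- Quasi-Monte Carlo driving sequences give consistent MCMC estimates (Chen et al., 2011). The faster rates we know of require conditions on the update map, such as contraction (Liu, 2023) or a covering property (Dick et al., 2016). Array methods make parallel copies dependent (L'Ecuyer et al., 2008; Gerber and Chopin, 2015).
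- On finite state spaces, rotor walks have error $O(1/T)$ (Holroyd and Propp, 2010). History-dependent self-repellent walks have arbitrarily small asymptotic variance there (Doshi et al., 2023).
- Herding, kernel thinning and self-balancing walks select points to balance feature sums (Chen et al., 2010; Dwivedi and Mackey, 2024; Alweiss et al., 2021). They start from known target moments or from a supplied sequence of points.
- Control variates modify the estimator for each function (Dellaportas and Kontoyiannis, 2012; Oates et al., 2017; Liu et al., 2024). Mijatović and Vogrinc (2018) drive the variance of geometrically ergodic Metropolis–Hastings chains to zero in this way, using transition integrals that involve the target density.

Our bound has the residual of the Dellaportas–Kontoyiannis control variates as its first term. Here, however, no coefficient is fitted, and ordinary sample averages obtain the reduction for all functions at once. To our knowledge, this is the first construction that gives arbitrarily small variance for general targets and proposals with a time-homogeneous, exactly invariant chain using one evaluation per iteration.

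The ingredients have precedents. Momentum reversal on rejection comes from Horowitz (1991) and from lifted chains (Diaconis et al., 2000; Turitsyn et al., 2011). Feedback variables with a product invariant law appear in thermostats (Hoover, 1985) and self-repelling diffusions (Benaïm and Gauthier, 2017). Strong non-reversible drift is known to reduce variance (Rey-Bellet and Spiliopoulos, 2015), although simulating it usually requires smaller steps. Our proof uses the resolvent method of Kipnis and Varadhan (1986), with a test function linear in the momentum as in hypocoercivity (Dolbeault et al., 2015).

## 2 Sample Adaptive MCMC with feedback

**The base sampler.** Let $p>0$ be an integrable function on $\mathbb R^d$ or the torus $\mathbb T^d$. Let $q(\cdot\mid S)$ be a proposal density depending on an unordered collection $S$ of $N\ge1$ points. We assume that it can be sampled and evaluated without further evaluations of $p$. For $Z=\{\theta_1,\dots,\theta_{N+1}\}$, let $Z_{-n}$ be $Z$ without $\theta_n$, and put

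$$\lambda_n=\frac{q(\theta_n\mid Z_{-n})}{p(\theta_n)},\qquad \bar\lambda_n=\frac{\lambda_n}{\sum_j\lambda_j}.$$

The SA-MCMC kernel $P_{\rm SA}$ adds a proposal to $S$ and then removes point $n$ with probability $\bar\lambda_n$. For $N=1$ this is the algorithm of Barker (1965), which accepts with at least half the Metropolis–Hastings probability. Ordinary local proposals are therefore included.

Let $K$ perform the same two operations in the opposite order, so that it removes a point from $Z$ and then adds a proposal. Let $m$ be the law of $S\cup\{\theta\}$ when $S\sim\pi^{\otimes N}$ and $\theta\sim q(\cdot\mid S)$. Once the values of $p$ on $Z$ are stored, a draw from $K(Z,\cdot)$ needs no evaluation.

**Features and momentum.** Fix $L\ge4$. Choose measurable features $\phi(Z)\in\mathbb R^k$ that do not involve $p$ and satisfy one of the following:

- **(A1)** $\sum_j|\phi_j(Z)|\le 1/4$ for all $Z$.
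- **(A2)** $\sum_j\phi_j(Z)^2\le 1/(500\log L)$ for all $Z$.

The state is $X=(\mathbf Z,v)$, where $\mathbf Z=(Z_1,\dots,Z_L)$ and $v\in\mathbb R^k$. Let $\nu$ be the density of $k$ independent standard logistic variables. Define

$$u(v)=-\nabla\log\nu(v)=\big(\tanh(v_j/2)\big)_{j\le k},\qquad \tau(x)=\max\{-\tfrac12,\min\{x,\tfrac12\}\}.$$

**Menus.** A menu $\xi$ describes the moves available from $\mathbf Z$. Either of two versions may be used.

- The *full menu* is $\xi=\mathbf Z$. A *neutral move* replaces a uniformly chosen $Z_i$ by a draw from $K(Z_i,\cdot)$.
- The *sampled menu* is $\xi=((Z_i,Z_i'))_{i\le L}$, with fresh independent $Z_i'\sim K(Z_i,\cdot)$. A neutral move swaps the entries of a uniformly chosen pair. The first entries are the current copies.

For a neutral move $\xi\to\xi'$, let $\Delta$ be the resulting change in $\sum_i\phi(Z_i)$. Averaging over neutral moves from $\xi$, put

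$$D(\xi)=\mathbb E[\Delta\mid\xi],\qquad \bar\tau(\xi,w)=\mathbb E[\tau(u(w)\cdot\Delta)\mid\xi].$$

**Algorithm 1** One iteration of SA-MCMC with feedback

1. Choose a refresh, plain or feedback move with probabilities $1/L$, $\ 1/2-1/L$ and $1/2$.
2. *Refresh:* draw a new $v\sim\nu$.
3. *Plain:* replace a uniformly chosen $Z_i$ by a draw from $K(Z_i,\cdot)$.
4. *Feedback:*
   - (a) Form the menu $\xi$ and set $w=v+D(\xi)$.
   - (b) Draw $\xi'$ from the law of a neutral move, reweighted by $1+\tau(u(w)\cdot\Delta)$.
   - (c) Set $v^*=w+D(\xi')$ and accept with probability
   $$\min\left\{1,\ \frac{\nu(v^*)\,(1+\bar\tau(\xi,w))}{\nu(v)\,(1-\bar\tau(\xi',w))}\right\}.$$
   - (d) On acceptance, take the copies of $\xi'$ and momentum $v^*$. Otherwise keep the copies and replace $v$ by $-v$.

**Estimation.** Let $f_N(S)$ be the average of $f$ over $S$. Define

$$\bar f(Z)=\sum_n\bar\lambda_n f_N(Z_{-n}),\qquad \hat f_T=\frac1{TL}\sum_{t=0}^{T-1}\sum_{i=1}^L\bar f(Z_i^{(t)}).$$

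Unweighted samples are obtained by drawing a removal index independently for every copy at every time. Averaging $f$ over these samples adds at most $\mathrm{Var}_\pi(f)/(NLT)$ to the mean squared error. This changes none of the rates below.

**Implementation.** Step 4(b) can be done by rejection sampling, with at most three trials on average and no evaluations. Only the selected new point is evaluated, so each iteration uses at most one evaluation.

The sampled menu needs no integrals, but requires $L$ proposal draws and feature vectors per iteration. The full menu is cheaper when (A1) holds and $K\phi$ has a closed form. In that case $\bar\tau(\xi,w)=u(w)\cdot D(\xi)$, and only one term of $D=L^{-1}\sum_i(K\phi-\phi)(Z_i)$ changes at a time. The work per iteration is then independent of $L$.

## 3 Theory

All results hold for either menu. Write $\Pi=m^{\otimes L}\otimes\nu$.

**Proposition 1.** *Algorithm 1 leaves $\Pi$ invariant. Under $\Pi$, the $LN$ points that remain after one removal from each copy are independent with law $\pi$. If $P_{\rm SA}$ is ergodic, then so is Algorithm 1.*

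Here ergodic means that all invariant $L^2$ functions are constant. For $g,r\in L^2(m)$, define

$$\mathcal E(g)=\langle g,(I-K)g\rangle_m,\qquad \|r\|_{-1}^2=\sup_g\{2\langle r,g\rangle_m-\mathcal E(g)\}.$$

Let $\mathrm{MSE}(f)=\mathbb E(\hat f_T-\pi(f))^2$ for the chain started from $\Pi$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Under (A1) or (A2), for every $f\in L^2(\pi)$ and $T\ge1$,*

$$T\cdot\mathrm{MSE}(f)\le C\inf_{\alpha\in\mathbb R^k}\left\{\big\|\bar f-\pi(f)-(I-K)(\alpha\cdot\phi)\big\|_{-1}^2+|\alpha|^2\Big(\frac1L+\frac1T\Big)\right\}.\tag{1}$$

The theorem requires no smoothness or spectral gap, and the algorithm does not know $f$ or $\alpha$. Let $\sigma^2_{\rm SA}(f)$ be the asymptotic variance of $f_N$ under $P_{\rm SA}$. At $\alpha=0$ the expression in braces is at most $\sigma^2_{\rm SA}(f)/2$, so feedback never loses more than a constant factor.

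**Corollary 1.** *There is a sequence of features, depending only on $N$ and the state space, whose first $L$ members satisfy (A1) and have the following property. For every $p$, $q$ and $f\in L^2(\pi)$ with $\sigma^2_{\rm SA}(f)<\infty$,*

$$T\cdot\mathrm{MSE}(f)\to0\qquad\text{as }\min(L,T)\to\infty.$$

When the proposal is already accurate, the gain does not depend on the dimension.

**Corollary 2.** *Let $N=1$, and let $q$ be a fixed density with $|\log(\pi/q)|\le\delta\le1$. Given functions $f_1,\dots,f_k$ bounded by $1$, there are $k$ features satisfying (A2) such that, with $C$ absolute,*

$$T\cdot\mathrm{MSE}(f_j)\le C\Big\{\delta^2+k\log L\,\Big(\frac1L+\frac1T\Big)\Big\}\qquad\text{for every }j.$$

We next give rates for random-walk proposals. Both results take $N=1$ and $L=T\ge4$.

**Theorem 2.** *Let $p=e^{-V}$ on $\mathbb R^d$, where $V$ is smooth and strongly convex and each of its derivatives of order at least two is bounded. Let $q(\cdot\mid x)=\mathcal N(x,\eta^2I)$ for a fixed $\eta>0$. For each $\epsilon>0$ there are $O(T^\epsilon)$ features, depending only on $d,T,\epsilon$, such that*

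$$\mathrm{MSE}(f)\le C(\log T)^C\,T^{-2}$$

*for every smooth $f$ whose derivatives of all orders have polynomial growth. Here $C$ depends on $V,f,d,\eta,\epsilon$. With the full menu, the expected number of arithmetic and elementary-function operations is $O(T^{1+\epsilon})$.*

This covers posterior moments in Bayesian logistic regression with a Gaussian prior.

**Theorem 3.** *Let $p>0$ and $f$ belong to the Hölder space $C^s(\mathbb T^d)$, $s>0$. Let $q(y\mid x)=\kappa(y-x)$, with $\kappa$ smooth, positive and even. There are features depending only on $d,T$ such that*

$$\mathrm{MSE}(f)\le C(\log T)^5\,T^{-1-\min(2s/d,\,1)}.$$

*Here $C$ depends only on $d,s,\kappa$, upper bounds on the two Hölder norms, and a lower bound on $p$.*

**Burn-in.** Run each copy separately with the base sampler until it is within $\delta$ of stationarity in total variation. Then add one proposal to each copy and draw $v\sim\nu$. For bounded $f$, this start increases the mean squared error by at most $4\|f\|_\infty^2L\delta$. The base samplers in Theorems 2 and 3 converge geometrically from each fixed point, as their proofs show. For bounded $f$, both rates therefore hold from a fixed start with $O(T\log T)$ evaluations in total.

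The last theorem gives lower bounds. For its first two parts, let $(Y^{(t)})$ be a stationary sequence with marginal law $\mu^{\otimes L}$, in which at most one coordinate changes per step. Let $|g|\le B$ have mean zero and variance $\sigma^2>0$ under $\mu$. Let $e(T)$ be the root mean square of the average of $g$ over all coordinates and the first $T$ times.

**Theorem 4.**

1. *If $(Y^{(t)})$ is a reversible Markov chain, then $\lim_T Te(T)^2\ge\sigma^4/B^2-\sigma^2/L$.*
2. *Without reversibility, if $L\le T^2$, then $\max_{T\le T'\le2T}e(T')\ge\sigma^2/(16BT)$.*
3. *Let $f(x)=\cos(2\pi x_1)$ on $\mathbb T^d$. Every randomized algorithm using at most $n$ evaluations has mean squared error at least $c_{d,s}\,n^{-1-2s/d}$ for some $p\ge1/2$ with $\|p\|_{C^s}\le2$.*

Part 1 explains why reversibility must be given up. Part 2 applies to Algorithm 1 with $g=\bar f-\pi(f)$, and shows that the exponent in Theorem 2 is the best available to such chains for bounded functions. Part 3 shows that Theorem 3 is minimax optimal up to logarithms when $s\le d/2$.

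## 4 Discussion

Adaptation is usually meant to bring the proposal close to the target. Feedback instead moves the proposal so as to offset the error accumulated so far. The results above show that this is compatible with exact invariance and can outperform independent sampling by any factor.

For fixed $L$, our bound gives a smaller variance at the usual rate. The faster rates require $L$ to grow with the budget. The constants in Theorems 2 and 3 may grow very rapidly with $d$. Except in Theorem 2, our cost measure is the number of density evaluations, so a saving in running time depends on those evaluations being expensive. We have not studied practical feature selection or run experiments.

## Appendix 1: Proof of invariance and ergodicity

*Proof of Proposition 1.* The joint density of $S\sim\pi^{\otimes N}$ and $\theta_{N+1}\sim q(\cdot\mid S)$ is proportional to $\lambda_{N+1}\prod_{n=1}^{N+1}p(\theta_n)$. The product is symmetric, so given the unordered collection $Z$, we have $S=Z_{-n}$ with probability $\bar\lambda_n$. This is the calculation behind Zhu's detailed balance result. It proves the assertion about the remaining points.

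It also shows that $Z\sim m$ and $Z'\sim K(Z,\cdot)$ are conditionally independent and identically distributed given the intermediate $S$. Hence $(Z,Z')$ is exchangeable. With $Ag(Z)=\mathbb E[g(S)\mid Z]$, we have

$$K=AA^*,\qquad P_{\rm SA}=A^*A,\qquad \bar f=Af_N.\tag{2}$$

The plain and refresh moves therefore preserve $\Pi$.

For either menu, a neutral move from stationarity gives an exchangeable pair $(\xi,\xi')$. Consider the map

$$(\xi,\xi',v)\longmapsto\big(\xi',\xi,-v-D(\xi)-D(\xi')\big)=(\xi',\xi,-v^*).$$

It is an involution. It preserves the product of the law of that pair and Lebesgue measure, and it sends $(w,\Delta)$ to $(-w,-\Delta)$. Since $\nu$ is even and $u,\tau$ are odd, the densities of the proposed triple at a point and at its image are

$$\nu(v)\frac{1+\tau(u(w)\cdot\Delta)}{1+\bar\tau(\xi,w)}\qquad\text{and}\qquad\nu(v^*)\frac{1+\tau(u(w)\cdot\Delta)}{1-\bar\tau(\xi',w)}.$$

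Steps 4(c) and 4(d) are thus a Metropolis test for this involution, followed by negating the momentum. Both operations preserve the joint law of the menu and momentum. In particular, the final momentum has law $\nu$ and is independent of the final menu.

For ergodicity, let $P$ be the kernel of Algorithm 1 and define

$$\mathcal D(g)=\langle g,(I-P)g\rangle_\Pi=\tfrac12\mathbb E\big(g(X_1)-g(X_0)\big)^2.$$

Write $g=\psi+g^\perp$, where $\psi=\mathbb E[g\mid\mathbf Z]$. Let $\partial\psi$ be the change in $\psi$ under a plain move, and put $\mathcal E_L(\psi)=\frac12\mathbb E(\partial\psi)^2$. Keeping only the plain and refresh contributions to $\mathcal D$, and applying Jensen's inequality, gives

$$\mathcal D(g)\ge\tfrac14\mathcal E_L(\psi)+L^{-1}\|g^\perp\|_2^2.\tag{3}$$

If $Pg=g$, then (3) shows that $g=\psi$ and that $\psi$ is $K$-invariant in each coordinate. By (2), $K$ is ergodic whenever $P_{\rm SA}$ is. In that case $\psi$ is constant. ∎

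## Appendix 2: Proof of the error bound

Constants in this appendix are absolute. Let $\mathbb E_0$ refer to a stationary menu $\xi$, a neutral move to $\xi'$, and an independent $v\sim\nu$. Under this law the copies undergo a plain move, for either menu.

Let $\Lambda$ be the logarithm of the ratio in step 4(c). Relative to the neutral law, accepted feedback moves have density

$$\omega=\min(1,e^\Lambda)\,\frac{1+\tau(u(w)\cdot\Delta)}{1+\bar\tau(\xi,w)}.$$

Rejected moves have density at most $3|\Lambda|$.

**Lemma 1.** *Under $\mathbb E_0$, we have $\|\Lambda\|_4\le C/L$ and $\|\omega-1-u(v)\cdot\Delta\|_4\le C/\sqrt L$.*

*Proof.* Abbreviate $D=D(\xi)$, $D'=D(\xi')$, $\bar\tau=\bar\tau(\xi,w)$ and $\bar\tau'=\bar\tau(\xi',w)$. Each is an average of $L$ terms of size at most $1/2$, and a move changes one term. Thus

$$|D'-D|\le1/L,\qquad|\bar\tau'-\bar\tau|\le1/L.$$

The terms of $D$ are independent and centered. The Marcinkiewicz–Zygmund inequality in Hilbert space gives $\||D|\|_8\le C/\sqrt L$.

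The coordinates of $u(v)$ are independent, centered and bounded by $1$. Conditionally on $(\xi,\xi')$, Hoeffding's inequality therefore applies to $u(v)\cdot x$ for any vector $x$ determined by the menus. We also have $|u(w)-u(v)|\le|D|/2$. Consequently

$$\|u(w)\cdot D\|_8\le C/\sqrt L,\qquad\|u(w)\cdot(D'-D)\|_4\le C/L.\tag{4}$$

Let $\zeta=\tau(u(w)\cdot\Delta)-u(w)\cdot\Delta$ be the clipping error. Under (A1) it is zero. Under (A2), the bound $|(u(w)-u(v))\cdot\Delta|\le1/8$ gives

$$|\zeta|\le|u(v)\cdot\Delta|\,\mathbf 1\{|u(v)\cdot\Delta|>3/8\}.$$

Since $|\Delta|^2\le1/(125\log L)$, the indicated event has probability at most $2L^{-8}$. Hölder's inequality yields $\|\zeta\|_4\le C/L$.

Put $\bar\zeta=\mathbb E_0[\zeta\mid\xi,v]$, so that $\bar\tau=u(w)\cdot D+\bar\zeta$. Because $|\bar\tau|\le1/2$, we have $\bar\tau^2\le(u(w)\cdot D)^2+|\bar\zeta|$. Hence $\|\bar\tau^2\|_4\le C/L$.

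The Hessian of $\log\nu$ has operator norm at most $1/2$. Expanding $\log\nu$ around $w$, and the other two logarithms around $1$, gives

$$\begin{aligned}\Lambda&=-u(w)\cdot(D+D')+\bar\tau+\bar\tau'+O\big(|D|^2+|D'|^2+\bar\tau^2+\bar\tau'^2\big)\\&=2\bar\zeta-u(w)\cdot(D'-D)+O\big(|D|^2+\bar\tau^2+L^{-1}\big).\end{aligned}$$

Together with (4), this proves the first bound. The second follows from

$$|\omega-1-u(v)\cdot\Delta|\le3|\Lambda|+3|\bar\tau|+|\zeta|+|D|/4.\qquad∎$$

*Proof of Theorem 1.* Assume $\pi(f)=0$, and put $F(\mathbf Z)=L^{-1}\sum_i\bar f(Z_i)$. Since $P$ is a contraction on $L^2(\Pi)$, there is a solution $g$ of

$$T^{-1}g+(I-P)g=F.\tag{5}$$

Define $Q=\langle F,g\rangle_\Pi=T^{-1}\|g\|_2^2+\mathcal D(g)$.

*Step 1: reduction to $Q$.* By (5),

$$\sum_{t<T}F(X_t)=\frac1T\sum_{t<T}g(X_t)+g(X_0)-g(X_T)+\sum_{t<T}\big(g(X_{t+1})-Pg(X_t)\big).$$

The last sum is a martingale with second moment at most $2T\mathcal D(g)$. The left side thus has $L^2$ norm at most $3\|g\|_2+\sqrt{2T\mathcal D(g)}\le\sqrt{11TQ}$. It follows that

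$$T\cdot\mathrm{MSE}(f)\le11Q.\tag{6}$$

Decompose $g=\psi+g^\perp$ as in Appendix 1. By (3),

$$\|g\|_2^2\le TQ,\qquad\mathcal E_L(\psi)\le4Q,\qquad\|g^\perp\|_2^2\le LQ.\tag{7}$$

Fix $\alpha$, and let $r=\bar f-(I-K)(\alpha\cdot\phi)$. We may assume $\|r\|_{-1}<\infty$. Reversibility of $K$ gives

$$Q=\langle F,\psi\rangle=\frac1L\sum_i\mathbb E[r(Z_i)\psi]+\Gamma,\qquad\Gamma=\tfrac12\mathbb E_0[(\alpha\cdot\Delta)\,\partial\psi].$$

Apply the inequality $|\langle r,\cdot\rangle_m|\le\|r\|_{-1}\mathcal E(\cdot)^{1/2}$ in each coordinate, with the others fixed. Cauchy–Schwarz and (7) then give

$$Q\le2\|r\|_{-1}\sqrt Q+|\Gamma|.\tag{8}$$

*Step 2: testing against the momentum.* Let $h(v)=\alpha\cdot v$. Then $\mathbb Eh=0$ and $\|h\|_4\le C|\alpha|$. Independence gives $\langle h,F\rangle=0$, so (5) and (7) imply

$$|\langle h,(P-I)g\rangle|=T^{-1}|\langle h,g\rangle|\le C|\alpha|\sqrt{Q/T}.\tag{9}$$

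We show that the inner product on the left equals $\Gamma$ up to a small error.

*Step 3: the contribution of $\psi$.* Refresh moves do not change $\psi$. Plain moves contribute zero, because $h$ is centered and independent of them. Therefore

$$\langle h,(P-I)\psi\rangle=\tfrac12\mathbb E_0[h\,\omega\,\partial\psi].$$

Integration by parts gives $\mathbb E[v\,u(v)^{\mathsf T}]=I$. Hence

$$\mathbb E_0[h\,(1+u(v)\cdot\Delta)\mid\xi,\xi']=\alpha\cdot\Delta.$$

Lemma 1, Hölder's inequality with exponents $4,4,2$, and (7) now yield

$$|\langle h,(P-I)\psi\rangle-\Gamma|\le C|\alpha|\sqrt{Q/L}.\tag{10}$$

*Step 4: the contribution of $g^\perp$.* By stationarity,

$$\langle h,(P-I)g^\perp\rangle=-\mathbb E\big[(h(v_1)-h(v_0))\,g^\perp(X_1)\big].$$

Plain moves contribute zero. Refresh moves have probability $1/L$, so they contribute at most $C|\alpha|\|g^\perp\|_2/L$ in absolute value.

For a feedback move, let $\xi_1$ be the final menu. Appendix 1 shows that $v_1\sim\nu$ is independent of $\xi_1$. Thus $g^\perp(X_1)$ is orthogonal to every function of $\xi_1$, and we may replace $h(v_1)-h(v_0)$ by

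$$W=h(v_1)-h(v_0)-2\alpha\cdot D(\xi_1).$$

On acceptance, $W=\alpha\cdot(D-D')$, so $|W|\le|\alpha|/L$. On rejection, $W=-2\alpha\cdot w$ and $X_1=(\mathbf Z,-v)$. By Lemma 1, rejections contribute at most

$$6\,\mathbb E_0\big[|\Lambda|\,|\alpha\cdot w|\,|g^\perp(\mathbf Z,-v)|\big]\le6\|\Lambda\|_4\|\alpha\cdot w\|_4\|g^\perp\|_2\le C|\alpha|\|g^\perp\|_2/L.$$

Using (7), we conclude that

$$|\langle h,(P-I)g^\perp\rangle|\le C|\alpha|\sqrt{Q/L}.\tag{11}$$

Equations (9)–(11) give $|\Gamma|\le C|\alpha|(L^{-1/2}+T^{-1/2})\sqrt Q$. Substituting in (8),

$$\sqrt Q\le2\|r\|_{-1}+C|\alpha|(L^{-1/2}+T^{-1/2}).$$

The theorem follows from (6). ∎

## Appendix 3: Proof of vanishing variance

We take $\pi(f)=0$ throughout. By (2), $0\preceq K\preceq I$. The spectral theorem gives

$$\|r\|_{-1}^2=\sum_{j\ge0}\langle r,K^jr\rangle,\qquad\|(I-K)g\|_{-1}^2=\mathcal E(g)\le\|g\|_{L^2(m)}^2.\tag{12}$$

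In particular,

$$\|\bar f\|_{-1}^2=\sum_{j\ge1}\langle f_N,P_{\rm SA}^jf_N\rangle\le\tfrac12\sigma^2_{\rm SA}(f).$$

*Proof of Corollary 1.* Enumerate a countable algebra $E_1,E_2,\dots$ generating the Borel sets of unordered $(N+1)$-tuples. The features $\phi_j=\mathbf 1_{E_j}/(8j^2)$ satisfy (A1). Their span is dense in $L^2(m)$ for every $m$.

Let $g_n=\sum_{j<n}K^j\bar f$. Then

$$\|\bar f-(I-K)g_n\|_{-1}^2=\sum_{j\ge2n}\langle\bar f,K^j\bar f\rangle\longrightarrow0.$$

Approximate $g_n$ in $L^2(m)$ by a finite combination of features. By (12), a fixed, finitely supported $\alpha$ makes the first term of (1) as small as we wish. For that $\alpha$, the second term tends to zero as $\min(L,T)\to\infty$. ∎

*Proof of Corollary 2.* Take

$$\phi_j(\{x,y\})=\frac{f_j(x)+f_j(y)}{\sqrt{2000\,k\log L}}.$$

These features satisfy (A2). Fix $j$, and put $f=f_j-\pi(f_j)$ and $g=f(x)+f(y)$. Up to a constant, $g=\alpha\cdot\phi$ with $|\alpha|^2=2000\,k\log L$.

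Since $Kg=\bar f+\int fq$, the residual is $r=2\bar f-g+\int fq$. Both removal probabilities equal $\frac12+O(\delta)$, and $\int fq=O(\delta)$. Hence $|r|\le C\delta$.

Finally, $P_{\rm SA}(x,\cdot)\ge\pi(\cdot)/(e+e^3)$. By (2), the spectral gap of $K$ is at least $1/(e+e^3)$. As $r$ is centered, $\|r\|_{-1}^2\le C\delta^2$, and Theorem 1 applies. ∎

## Appendix 4: Proof of the rate for log-concave targets

We begin with identities valid for any symmetric proposal $\kappa(y-x)$ with $N=1$. Assume $\pi(f)=0$ and define

$$b(x,y)=\frac{p(y)}{p(x)+p(y)},\qquad Jg(x)=\int\kappa(y-x)\,b(x,y)\,g(y)\,dy,\qquad a=J1.$$

Then $P_{\rm SA}g=(1-a)g+Jg$. If $H-P_{\rm SA}H=f$ and $G=AH$, then

$$H=\frac{f+JH}{a},\qquad G(x,y)=\frac{p(x)H(x)+p(y)H(y)}{p(x)+p(y)}.\tag{13}$$

By (2), $(I-K)G=\bar f$. For $L=T$, Theorem 1 and (12) give

$$T\cdot\mathrm{MSE}(f)\le C\big(\|G-\alpha\cdot\phi\|_{L^2(m)}^2+|\alpha|^2/T\big).\tag{14}$$

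We may construct features on ordered pairs and then average over the two orders. This preserves (A1) and (A2). It cannot increase the approximation error, because $G$ and $m$ are symmetric.

We will use the following consequence of a published theorem.

**Theorem (Andrieu et al., 2024).** *Suppose $\pi\propto e^{-V}$ on $\mathbb R^d$ and $c_1I\preceq\nabla^2V\preceq c_2I$ with $c_1>0$. For every $\eta>0$, random-walk Metropolis with increments $\mathcal N(0,\eta^2I)$ has a positive spectral gap in $L^2(\pi)$.*

*Proof of Theorem 2.* Constants may now depend on $V,f,d,\eta,\epsilon$. The Dirichlet form of $P_{\rm SA}$ is at least half that of the Metropolis kernel, and $P_{\rm SA}\succeq0$. Hence $\|P_{\rm SA}^tf\|_{L^2(\pi)}\le Ce^{-ct}$.

If an increment $z$ satisfies $|z|\le1$ and $\nabla V(x)\cdot z\le0$, then $V(x+z)-V(x)\le C$. Therefore $a(x)\ge a_0>0$ for all $x$. Since $b(x,y)\le\pi(y)/\pi(x)$, we also have

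$$|Jg(x)|\le\frac{\|\kappa\|_\infty\|g\|_{L^2(\pi)}}{\pi(x)}.$$

Iterating $P_{\rm SA}g=(1-a)g+Jg$ now gives

$$|P_{\rm SA}^tf(x)|\le(1-a_0)^t|f(x)|+\sum_{j<t}(1-a_0)^j\,|JP_{\rm SA}^{t-1-j}f(x)|\le Ce^{C|x|^2-ct}.\tag{15}$$

The same bound holds uniformly over centered functions bounded by $1$. This proves the geometric convergence used for burn-in.

The distance travelled in $t$ steps is at most the total length of $t$ Gaussian increments. Hence $|P_{\rm SA}^tf(x)|\le C(1+|x|+t)^C$. Use this bound for $t$ up to a large multiple of $1+|x|^2$, and (15) afterwards. It follows that $H=\sum_{t\ge0}P_{\rm SA}^tf$ has polynomial growth and solves the Poisson equation pointwise.

The function $b$ is the logistic function of $V(x)-V(y)$. Its derivatives therefore have polynomial growth. Differentiating (13), and using $a\ge a_0$, shows that all derivatives of $H$ have polynomial growth. The same is true of $G=H(x)+b(x,y)(H(y)-H(x))$.

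Put $R=\log T$. Fix a smooth $\chi$ that equals $1$ on $[-1,1]^{2d}$ and is supported in $(-2,2)^{2d}$. For each $n$, the Fourier coefficients of $\chi(z/R)G(z)$ on $[-2R,2R]^{2d}$ are bounded by

$$C_nR^{C_n}(1+|j|)^{-n},\qquad j\in\mathbb Z^{2d}.$$

As features, take the sines and cosines of period $4R$ with $|j|_\infty\le T^{\epsilon/(2d)}$, multiplied by $c_d(1+|j|)^{-2d-1}$. There are $O(T^\epsilon)$ of them, and they satisfy (A1) if $c_d$ is small.

Let $\alpha\cdot\phi$ be the corresponding Fourier partial sum. For $n$ large in terms of $d$ and $\epsilon$, we obtain

$$|\alpha|\le CR^C,\qquad\sup_{[-R,R]^{2d}}|G-\alpha\cdot\phi|\le CR^C/T.$$

Outside this cube, $|\alpha\cdot\phi|\le CR^C$, the function $G$ has polynomial growth, and $m$ has sub-Gaussian tails. That region contributes at most $CR^Ce^{-cR^2}$ to the squared error. Substitution in (14) proves the rate.

Finally, $K\phi$ is given by the Gaussian characteristic function and the stored removal probabilities. With the full menu, initializing $D$ takes $O(Lk)$ operations, and each iteration takes $O(k)$ in expectation. ∎

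## Appendix 5: Proof of the rate for Hölder targets

*Proof of Theorem 3.* The function $\kappa(y-x)b(x,y)$ is bounded below. Doeblin's condition gives uniform geometric convergence and a bounded Poisson solution $H$. The function $x\mapsto\kappa(y-x)b(x,y)$ lies in $C^s$, uniformly in $y$. Hence $H\in C^s$ by (13).

The function $G$ has the representation

$$G(x,y)=\int_0^\infty\big(U_t(x)W_t(y)+W_t(x)U_t(y)\big)\,dt,\qquad U_t=pHe^{-tp},\quad W_t=e^{-tp}.\tag{16}$$

Both factors have $C^s$ norm at most $C(1+t)^{s+1}e^{-t\min p}$.

Let $e_1,e_2,\dots$ be the real orthonormal trigonometric basis, ordered by frequency, so that $|e_j|\le\sqrt2$. Put $\beta=\min(2s/d,1)$. Jackson's inequality states that the coefficients of $g\in C^s$ satisfy $\sum_{j>n}g_j^2\le Cn^{-2s/d}\|g\|_{C^s}^2$. Summing over dyadic blocks gives

$$\sum_{j\le T}j^\beta g_j^2\le C\log T\,\|g\|_{C^s}^2.$$

Let $G_{jl}$ be the coefficients of $G$ in the basis $e_j(x)e_l(y)$. Applying these two bounds to each factor in (16), and then Minkowski's inequality, yields

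$$\sum_{j,l\le T}(jl)^\beta G_{jl}^2\le C\log^2T,\qquad\sum_{\max(j,l)>T}G_{jl}^2\le CT^{-\beta}.\tag{17}$$

For $jl\le T$, define

$$\phi_{jl}(x,y)=\frac{e_j(x)e_l(y)}{\sqrt{2000\,(1+\log T)^3\,jl}}.$$

These features satisfy (A2) with $L=T$. Let $\alpha\cdot\phi$ be the part of the expansion of $G$ with $jl\le T$. The density of $m$ is bounded, so (17) gives

$$\|G-\alpha\cdot\phi\|_{L^2(m)}^2\le CT^{-\beta}\log^2T,\qquad|\alpha|^2\le CT^{1-\beta}\log^5T.$$

The result follows from (14). ∎

## Appendix 6: Proof of the lower bounds

*Proof of Theorem 4.* Put $F_t=\sum_ig(Y_i^{(t)})$. Then $\mathbb EF_t^2=L\sigma^2$ and $|F_{t+1}-F_t|\le2B$.

For part 1, let $\varrho$ be the spectral measure of $F_0$. Its mass is $L\sigma^2$, and

$$\int(1-x)\,d\varrho(x)=\tfrac12\mathbb E(F_1-F_0)^2\le2B^2.$$

By Cauchy–Schwarz, the asymptotic variance of $F_t$ satisfies

$$\int\frac{1+x}{1-x}\,d\varrho(x)\ge\frac{2(L\sigma^2)^2}{2B^2}-L\sigma^2.$$

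Dividing by $L^2$ proves the claim.

For part 2, write $\Sigma_n=\sum_{t<n}F_t$ and choose $n=\lceil\sigma\sqrt L/(2B)\rceil$. We have $n\le T$ because $\sigma\le B$ and $L\le T^2$. The bound on the increments gives

$$\|\Sigma_n\|_2\ge n\sigma\sqrt L-Bn(n-1)\ge\tfrac12n\sigma\sqrt L\ge\frac{\sigma^2L}{4B}.$$

By stationarity, $\|\Sigma_T\|_2+\|\Sigma_{T+n}\|_2\ge\|\Sigma_n\|_2$. One of these two norms is therefore at least $\sigma^2L/(8B)$. Since $e(T')=\|\Sigma_{T'}\|_2/(LT')$, the claim follows.

For part 3, we adapt the random-sign argument of Bakhvalov (1959). Choose a cube of side $1/3$ on which $f\ge1/2$. Divide it into $M$ congruent cubes, with $2n\le M\le2^{d+1}n$. In each, place a rescaled copy $\chi_j$ of a fixed smooth nonnegative bump, with height $cM^{-s/d}$.

Let $z=(1/2,0,\dots,0)$. For independent uniform signs $\varepsilon_j$, set

$$p(x)=1+\sum_j\varepsilon_j\big(\chi_j(x)-\chi_j(x-z)\big).$$

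If $c$ is small, every such $p$ belongs to the stated class. Moreover $\int p=1$, and

$$\pi(f)=2\sum_j\varepsilon_j\int f\chi_j,\qquad\int f\chi_j\ge c'M^{-1-s/d}.$$

Each evaluation reveals at most one sign. Given the algorithm's randomness and all its observations, at least $M/2$ signs remain independent and uniform. The conditional variance of $\pi(f)$ is thus at least $c''M^{-1-2s/d}$. The mean squared error averaged over the signs is at least this large, so the bound holds for some choice of signs. ∎
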